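# ON THE BEST POSSIBLE RATE OF BLOCK SUCCESSIVE OVERRELAXATION WITH THREE OR MORE BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order, the best worst-case rate of block successive overrelaxation for solvable symmetric positive semi-definite linear complementarity problems and related quadratic programs. There are $m\ge3$ blocks of unrestricted size. Their order and the relaxation factors in $[0,2]$ may be chosen with full knowledge of the problem. For positive definite diagonal blocks, the best objective error that can be guaranteed after $t$ block steps is $(1+o(1))(m-2)R^2/(8t)$, where $R$ is the initial distance to the solution set in the block diagonal norm. Under a growth condition with constant $\lambda$, the best exponent of geometric convergence is $(1+O(\sqrt\lambda))\,4\lambda/(m-2)$ per step. Both rates are attained in expectation by taking a factor close to 2 and drawing each block at random among those not used in the preceding step. The first rate also uses a short starting phase. Finally, we give capacitated quadratic transportation problems with $p$ arcs on which four blocks require order $p$ steps to halve the error, whereas two blocks require $O(\sqrt p\log p)$.

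**Key Words:** Block successive overrelaxation, linear complementarity problem, quadratic programming, minimax rate, non-backtracking order.

## 1. Introduction

Cottle and Pang [4] proved a convergence theorem for a block successive overrelaxation (BSOR) method on linear complementarity problems whose level sets may be unbounded. They had in mind capacitated quadratic transportation problems, partitioned into four blocks, and left the efficiency of the method to computational study. Their algorithmic map permits a new relaxation factor at every block step. We ask how much can be gained from this freedom when the order of the blocks is free as well.

We consider the program

$$\text{minimize }\ \psi(y)=q'y+\tfrac12y'My\quad\text{subject to }\ y\in Y=Y_1\times\dots\times Y_m, \tag{1}$$

with $M=(M_{ij})$ partitioned accordingly. Unless stated otherwise, $m\ge3$. Our standing assumptions are:

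(H1) $M$ is symmetric and positive semi-definite;

(H2) each $Y_i$ is closed and convex, and is polyhedral if $M_{ii}$ is singular;

(H3) the set $Y^*$ of optimal solutions is nonempty.

**Remarks.** When $Y$ is the nonnegative orthant, (1) is the linear complementarity problem (LCP) $(q,M)$. The problems of [4] have $M=FAF'$ and $q=f+FAc$, and they satisfy (H1)–(H3). We do not assume that $Y^*$ is bounded.

Put $D=\operatorname{diag}(M_{11},\dots,M_{mm})$, $\langle u,v\rangle=u'Dv$ and $\|u\|^2=u'Du$. The Euclidean norm is $|u|$. We write

$$g(y)=q+My,\qquad G(y)=\psi(y)-\min_Y\psi,\qquad \operatorname{dist}(y)=\inf_{z\in Y^*}\|y-z\|.$$

For iterates $y^t$, let $G_t=G(y^t)$ and $R=\operatorname{dist}(y^0)$. The *growth condition* with constant $\lambda>0$ is

$$g(y)'(y-y^*)\ge\lambda\operatorname{dist}(y)^2\quad\text{for all }y^*\in Y^*\text{ and all }y\in Y\text{ with }G(y)\le G_0. \tag{2}$$

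It holds if $M\succeq\lambda D$, and it holds with some $\lambda>0$ whenever $Y$ is polyhedral.

We prove that, over problems of all sizes, the best guarantees available from factors in $[0,2]$ are

$$G_t\approx\frac{m-2}{8t}\,R^2\qquad\text{and}\qquad \frac1t\log\frac{G_0}{G_t}\approx\frac{4\lambda}{m-2}. \tag{3}$$

The first formula concerns positive definite $D$ and $t\to\infty$. The second concerns condition (2), with $t\to\infty$ and then $\lambda\to0$. Theorem 4.2 is the precise statement. The lower bounds hold on LCPs, even if the whole sequence of blocks and factors is optimized for the problem at hand. The upper bounds hold from every feasible starting point and need no nondegeneracy assumption.

For two blocks the situation is different. By Young's theory [18], a suitable factor reduces the number of steps for a positive definite linear system from order $1/\lambda$ to order $1/\sqrt\lambda$. Fält and Giselsson [7] and Peng and Yin [14] give related two-block results. Formula (3) shows that, for the class considered here, a third block removes this gain in the worst case.

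For general $m$, Luo and Tseng [11] proved convergence of regular splitting methods without bounded level sets. Sun and Ye [16] gave lower bounds for the cyclic method with factor 1, and Oswald and Zhou [13] gave upper bounds for shuffled SOR. The closest upper bounds are those for independently sampled blocks with factor 1, due to Nesterov [12] and sharpened by Lu and Xiao [10]. They give $EG_t\le\frac{m}{m+t}(\frac12R^2+G_0)$, and an exponent of about $2\lambda/m$ when $M\succeq\lambda D$. Our method improves the $R^2$ term by the factor $4m/(m-2)$ and the exponent by $2m/(m-2)$. We know of no earlier result that identifies the best constant over all orders and factors.

## 2. Preliminary discussion

A *step* on block $i$ replaces $y\in Y$ by $y+d\in Y$, where $d$ vanishes outside block $i$. We admit both customary forms of relaxation.

(P) The *projected step* with factor $\omega\in(0,2]$, as in Cryer [5], takes any $d$ that minimizes $g(y)'d+\|d\|^2/(2\omega)$ subject to $y+d\in Y$.

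(E) The *extrapolated step* of [3, 4] takes any minimizer $\bar y_i$ of $\psi$ over block $i$ and moves to $y_i+\omega(\bar y_i-y_i)$. Here $\omega\in[0,2]$ must keep this point in $Y_i$.

These subproblems have solutions. This is clear if $M_{ii}$ is positive definite. Otherwise $Y_i$ is polyhedral, and an unsolvable subproblem has a feasible ray with direction $d$ such that $M_{ii}d_i=0$ and $g(y)'d<0$. Along that ray $\psi\to-\infty$, contrary to (H3).

A *reduction* replaces $y$ by a point $y+z\in Y$ with $Mz=0$ and $q'z=0$. A *BSOR sequence* is any sequence $y^0,y^1,\dots$ in $Y$ in which each term results from its predecessor by one step and any number of reductions. The Reduced BSOR Algorithm of [4] produces such sequences.

The first result compares the gradient in a block before and after a step.

**Proposition 2.1.** *Let $y^+=y+d$ be a projected step on block $i$, and let $z\in Y$. Put $\delta=\psi(y)-\psi(y^+)$ and $\pi=\langle d,y^+-z\rangle$. Then*

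$$\delta\ge\frac{2-\omega}{2\omega}\|d\|^2, \tag{4}$$

$$g_i(y)'(y_i-z_i)\le-\frac\pi\omega+\delta+\frac12\|d\|^2, \tag{5}$$

$$g_i(y^+)'(y_i^+-z_i)\le\frac{\omega-1}{\omega}\,\pi. \tag{6}$$

**Proof.** The optimality condition for the step is

$$\big(g_i(y)+\omega^{-1}M_{ii}d_i\big)'(y_i^+-z_i)\le0\qquad(z_i\in Y_i). \tag{7}$$

Also $\delta=-g(y)'d-\frac12\|d\|^2$. Taking $z_i=y_i$ in (7) gives (4). Substituting $y_i^+=y_i+d_i$ in the term containing $g_i(y)$ gives (5). Substituting $g_i(y)=g_i(y^+)-M_{ii}d_i$ gives (6). ∎

The following facts are standard.

**Proposition 2.2.** *For $y\in Y$, the number $\Gamma(y)=g(y)'(y-y^*)$ is the same for all $y^*\in Y^*$, and $G(y)\le\Gamma(y)\le2G(y)$. Condition (2) holds if $M\succeq\lambda D$. If $Y$ is polyhedral, then for every $y^0\in Y$ it holds with some $\lambda>0$.*

**Proof.** Let $u=y-y^*$. Then $g(y^*)'u\ge0$, and

$$G(y)=g(y^*)'u+\tfrac12u'Mu,\qquad\Gamma(y)=g(y^*)'u+u'Mu.$$

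This gives the two inequalities and the assertion about $M\succeq\lambda D$. It also shows that $y\in Y^*$ exactly when $Mu=0$ and $g(y^*)'u=0$. Two solutions therefore differ by a null vector of $M$, so $\Gamma=G+\frac12u'Mu$ does not depend on $y^*$.

For polyhedral $Y$, Hoffman's error bound [9] gives a constant $C$ with $\operatorname{dist}(y)\le C(|Mu|+g(y^*)'u)$ on $Y$. Where $G(y)\le G_0$, the square of the right side is at most a constant times $\Gamma(y)$. ∎

## 3. Lower bounds for all BSOR sequences

Both constructions start from a matrix $F$ whose rows are colored $1,\dots,m$. The rows of color $i$ form the block $F_i$. They are unit vectors with disjoint supports, so $F_iF_i'=I$.

The first construction combines two known ideas. An objective that is linear along the path of the iterates is the worst case for the gradient method in Drori and Teboulle [6]. A bottleneck limits any averaging process, as in the conductance bound of Chen, Lovász and Pak [2].

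**Theorem 3.1.** *For every $m\ge3$ and $t\ge1$ there are an LCP with $D=I$, a unique solution and $O(m^2t^3)$ variables, and a nonoptimal starting point, such that every BSOR sequence satisfies*

$$G_t\ge\frac{m-2}{8(t+3)}\,R^2.$$

*The bound remains true if each variable in the chosen block may use its own factor in $[0,2]$.*

**Proof.** Let $n$ be the least positive integer with $(m-1)^n\ge t^2$. Take a rooted tree of depth $n$ in which every vertex above the last level has $m-1$ children. Extend each leaf by a path of $t$ edges, and call the last vertex of the path *terminal*. Take $m$ disjoint copies of this graph.

The columns of $F$ are indexed by the vertices, with coordinate vectors $e_v$. Its rows are:

- $e_o$ for each root $o$;
- $(e_v-e_u)/\sqrt2$ for each edge from a parent $u$ to a child $v$;
- $-e_v$ for each terminal vertex $v$.

Give color $i$ to the root row of the $i$-th copy. At most $m$ rows meet any vertex. We can therefore color the other rows, working away from the roots, so that rows meeting at a vertex have different colors.

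Let $M=FF'$. Let $q$ equal 1 on the root rows and 0 elsewhere. Then

$$\psi(y)=q'y+\tfrac12|F'y|^2,$$

and the minimum over $y\ge0$ is zero. At a solution the root variables vanish and $F'y=0$. Working down each tree then gives $y=0$.

Define $\hat y$ to be 1 on the root rows, $\sqrt2(m-1)^{-k}$ on the edges of level $k\le n$, $\sqrt2(m-1)^{-n}$ on the path edges, and $(m-1)^{-n}$ on the terminal rows. Then $F'\hat y=0$, and

$$\frac{|\hat y|^2}{m}\le1+\frac2{m-2}+\frac{2t+1}{t^2}\le\frac m{m-2}\Big(1+\frac3t\Big).$$

Start at $y^0=(4t/m)\hat y$. Thus

$$q'y^0=4t,\qquad R^2\le\frac{16t(t+3)}{m-2}. \tag{8}$$

Since $D=I$, a step of either form replaces each variable $y_j$ of the chosen block by $y_j-\omega_jg_j(y)$ for some $\omega_j\in[0,2]$. An active sign constraint merely lowers $\omega_j$. We allow arbitrary such $\omega_j$.

We follow the vector $x=F'y$, which is initially zero. Reductions change neither $x$ nor $q'y$. The three kinds of rows act as follows.

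- An edge row replaces $x_u$ and $x_v$ by convex combinations of these two numbers.
- A root row multiplies $x_o+1$ by $1-\omega_j$.
- A terminal row does nothing while $x_v=0$. This is the case throughout the first $t$ steps, because the support of $x$ begins at the roots and advances by at most one edge per step.

Hence all entries of $x$ remain in $[-2,0]$. Each block contains one root row, so a step lowers $q'y$ by $\omega_j(x_o+1)\le2$. It follows that $G_t\ge q'y^t\ge2t$. Now use (8). ∎

With $A=I$, $c=0$ and $f=q$, this example satisfies assumptions (A1)–(A3) of [4].

The second construction is a finite truncation of the representation associated with Haagerup's positive definite function $r^{\text{word length}}$ [8]; see also Pytlik and Szwarc [15]. We verify directly everything that we need.

**Theorem 3.2.** *Let $m\ge3$, $0<\lambda\le1/16$ and $T\ge2$. There are a solvable semi-definite LCP and a nonoptimal starting point, satisfying (2), such that every BSOR sequence obeys*

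$$G_t\ge\exp\Big(-\frac{4\lambda(1+16\lambda)}{m-2}\,t\Big)G_0\qquad(0\le t\le T).$$

**Proof.** Put

$$s=\frac{2\lambda(1+16\lambda)}{m-2},\qquad r=\frac1{1+s},\qquad\sigma=\sqrt{1-r^2}.$$

Index the columns of $F$ by the words $w$ in the letters $1,\dots,m$ that have length $\ell(w)\le T$ and no two equal adjacent letters. The empty word $o$ is included. For each such $w$ that does not begin with $i$, introduce the following row of color $i$:

$$\begin{cases}\sqrt{(1-r)/2}\;e_o-\sqrt{(1+r)/2}\;e_i&\text{if }w=o,\\ (e_w-e_{iw})/\sqrt2&\text{if }0<\ell(w)<T,\\ e_w&\text{if }\ell(w)=T.\end{cases}$$

Let $S_i=I-2F_i'F_i$, so that $S_i^2=I$. The first kind of row gives

$$S_ie_o=re_o+\sigma e_i,\qquad S_ie_i=\sigma e_o-re_i.$$

For the second kind, $S_i$ interchanges $e_w$ and $e_{iw}$. For the third, it changes the sign of $e_w$.

*The growth condition.* The symmetric matrix $S=\sum_iS_i$ has nonnegative off-diagonal entries. Put $\mu=(m-1)r+1/r$ and define a positive vector $h$ by

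$$h_o=mr/\sigma,\qquad h_w=\big((m-1)r\big)^{1-\ell(w)}\quad(w\ne o).$$

Then

$$(Sh)_o=mrh_o+m\sigma=\mu h_o,\qquad(Sh)_i=\sigma h_o-r+1/r=\mu h_i.$$

A word with $2\le\ell(w)<T$ has one shorter and $m-1$ longer neighbors, which gives $(Sh)_w=\mu h_w$. If $\ell(w)=T$, then $(Sh)_w\le\mu h_w$. The Perron–Frobenius bound, applied to $S+mI$, yields $S\preceq\mu I$. Therefore $F'F=(mI-S)/2\succeq\frac12(m-\mu)I$. Since $s\le4\lambda$,

$$\frac{m-\mu}2=\frac{s(m-2-s)}{2(1+s)}\ge\frac{(m-2)s}{2}(1-2s)\ge\lambda(1+16\lambda)(1-8\lambda)\ge\lambda.$$

Consider the minimization of $\frac12|F'u|^2$ over all $u$. The nonzero eigenvalues of $FF'$ are at least $\lambda$, so (2) holds.

To obtain an LCP, write $u_i=y_i^+-y_i^-$ and let block $i$ consist of $(y_i^+,y_i^-)\ge0$. The block diagonal seminorm of $y$ is then $|u|$, so (2) is preserved. Since $F'$ is onto, we may start with $F'u=e_o$.

*The iterates.* Reductions leave $x=F'u$ unchanged. A step of either form changes $u_i$ by $-\omega F_ix$, and so replaces $x$ by

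$$\Big(1-\frac\omega2\Big)x+\frac\omega2S_ix. \tag{9}$$

For a word $w=w_1\cdots w_k$ put

$$\xi_w=r^ke_o+\sigma\sum_{j=1}^kr^{k-j}e_{w_1\cdots w_j}.$$

If $k<T$ and $w$ does not begin with $i$, the formulas for $S_i$ give $S_i\xi_w=\xi_{iw}$, and hence also $S_i\xi_{iw}=\xi_w$. By (9) and induction, $x^t$ is a convex combination of vectors $\xi_w$ with $\ell(w)\le t$, for all $t\le T$. Its entry at $o$ is therefore at least $r^t$. Consequently

$$G_t/G_0=|x^t|^2\ge r^{2t}\ge e^{-2st}.\qquad∎$$

## 4. The Non-backtracking BSOR Algorithm

In the last proof, a step with factor 2 makes progress when it lengthens the word and loses progress when it repeats the preceding letter. This suggests the following method. The analogous device for random walks is studied in [1].

> **Non-backtracking BSOR.** Fix $\omega\in[1,2)$ and $y^0\in Y$. Let $i_1=1$. For $t\ge2$, draw $i_t$ uniformly from the $m-1$ blocks other than $i_{t-1}$. Obtain $y^t$ from $y^{t-1}$ by a projected step on block $i_t$ with factor $\omega$.

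If a subproblem has several solutions, any fixed rule may select one. No reductions are used. By (4), $G_t$ is nonincreasing.

**Theorem 4.1.** *Assume (H1)–(H3) and $m\ge3$, and apply the Non-backtracking BSOR Algorithm.*

*(a) If $D$ is positive definite, then for all positive integers $n$ and $k$,*

$$EG_{n+k}\le\frac{m-\omega}{4\omega n}\,R^2+\frac{m+\omega}{(2-\omega)k}\,G_0.$$

*(b) If (2) holds, then for all $t\ge1$,*

$$EG_t\le2\Big(1+\frac{2-\omega}\lambda\Big)e^{-(t-1)/\tau}G_0,\qquad\text{where }\ \tau=\frac{m+2-2\omega}{2\omega\lambda}+\frac{m+\omega}{2-\omega}.$$

To state the main result, fix $m$ and define

$$W_t=\sup\,\inf\frac{G_t}{R^2},\qquad W_t(\lambda)=\sup\,\inf\frac{G_t}{G_0}.$$

The infima are over all BSOR sequences. The suprema are over programs (1) of any size satisfying (H1)–(H3), with nonoptimal starting points. For $W_t$ we require $D$ to be positive definite. For $W_t(\lambda)$ we require (2).

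**Theorem 4.2.** *Let $m\ge3$.*

*(a) As $t\to\infty$, with an implied constant depending only on $m$,*

$$\frac{m-2}{8(t+3)}\le W_t\le\big(1+O(t^{-1/10})\big)\frac{m-2}{8t}.$$

*The upper bound is attained in expectation by a random schedule that depends only on $m$ and $t$.*

*(b) For $0<\lambda\le1/16$ and $t\ge1$,*

$$\exp\Big(-\frac{4\lambda(1+16\lambda)t}{m-2}\Big)\le W_t(\lambda)\le\frac4{\sqrt\lambda}\exp\Big(-\frac{4\lambda(t-1)}{(m-2)(1+25\sqrt\lambda)}\Big).$$

*The upper bound is attained in expectation by the Non-backtracking BSOR Algorithm with $\omega=2-\sqrt\lambda$.*

*Both statements remain true if the suprema are restricted to LCPs.*

The proofs rest on two lemmas. Put

$$a=m-\omega,\qquad b=\omega-1,\qquad K=\frac{2\omega(m+\omega)}{2-\omega}.$$

Then $0\le b<1<a$ and $a+b=m-1$. For $t\ge1$ and $z\in Y$, let $d^t=y^t-y^{t-1}$ and

$$V_t(z)=a\|y^t-z\|^2+2b\langle d^t,y^t-z\rangle+2\|d^t\|^2+KG_t.$$

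A combination of squared distance and objective error is also used in [10, 12]. The terms in $d^t$ record the effect of excluding the last block. Completing the square gives

$$V_t(z)=a\Big\|y^t+\frac bad^t-z\Big\|^2+\Big(2-\frac{b^2}a\Big)\|d^t\|^2+KG_t\ \ge\ KG_t. \tag{10}$$

Let $E_t$ denote expectation given the first $t$ steps.

**Lemma 4.1.** *We have $V_1(y^0)\le KG_0$. For every $z\in Y$ and $t\ge1$,*

$$E_tV_{t+1}(z)\le V_t(z)-2\omega\,g(y^t)'(y^t-z)-2\|d^t\|^2. \tag{11}$$

**Proof.** Write $\delta_t=G_{t-1}-G_t$ and $\pi_t=\langle d^t,y^t-z\rangle$. By (4),

$$V_1(y^0)=(m+\omega)\|d^1\|^2+KG_1\le K\delta_1+KG_1=KG_0.$$

For (11), apply (6) to the step just taken on block $i_t$. Apply (5) to each of the $m-1$ possible next steps. Every block is then counted exactly once, and the sum is

$$g(y^t)'(y^t-z)\le\frac b\omega\pi_t+(m-1)E_t\Big[-\frac{\pi_{t+1}}\omega+\delta_{t+1}+\frac12\|d^{t+1}\|^2\Big]. \tag{12}$$

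Since $\|y^{t+1}-z\|^2-\|y^t-z\|^2=2\pi_{t+1}-\|d^{t+1}\|^2$, we also have

$$V_{t+1}(z)-V_t(z)=2(m-1)\pi_{t+1}-2b\pi_t+(2-a)\|d^{t+1}\|^2-2\|d^t\|^2-K\delta_{t+1}.$$

Take $E_t$ and use $2\omega$ times (12). The result is (11) with the additional term

$$E_t\Big[(mb+2)\|d^{t+1}\|^2+\big(2\omega(m-1)-K\big)\delta_{t+1}\Big]$$

on the right. This term is nonpositive by (4), because

$$(mb+2)\frac{2\omega}{2-\omega}+2\omega(m-1)=K.\qquad∎$$

The second lemma supplies the starting phase. It makes the objective error small while increasing the distance to $Y^*$ only slightly.

**Lemma 4.2.** *Let $s\ge2$. Starting at $y^0$, make $s$ cyclic sweeps of projected steps with factor $\theta=s^{-2/3}/m$. The resulting point $\tilde y$ satisfies*

$$\operatorname{dist}(\tilde y)^2+\frac{2s^{1/3}}mG(\tilde y)\le\frac{R^2}{1-s^{-1/3}}.$$

**Proof.** Fix $y^*\in Y^*$. Let one sweep lead from $y$ to $y^+=y+\Delta$, and put $u=y^+-y^*$. The gradient used on block $i$ is $g_i(y^+)-\sum_{j\ge i}M_{ij}\Delta_j$. By (H1),

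$$|u_i'M_{ij}\Delta_j|\le(u_i'M_{ii}u_i)^{1/2}(\Delta_j'M_{jj}\Delta_j)^{1/2}.$$

Summing (7) over the blocks, with $z=y^*$, therefore gives

$$G(y^+)\le g(y^+)'u\le-\theta^{-1}\langle\Delta,u\rangle+m\|\Delta\|\,\|u\|.$$

Multiply by $2\theta$, and use the relations

$$-2\langle\Delta,u\rangle=\|y-y^*\|^2-\|u\|^2-\|\Delta\|^2,\qquad 2\theta m\|\Delta\|\,\|u\|\le\|\Delta\|^2+\theta^2m^2\|u\|^2.$$

With $\gamma=1-\theta^2m^2$, we obtain

$$2\theta G(y^+)+\gamma\|y^+-y^*\|^2\le\|y-y^*\|^2.$$

Multiply the inequality for sweep $j$ by $\gamma^{j-1}$ and add. Since $G$ is nonincreasing,

$$\gamma^s\big(2\theta sG(\tilde y)+\|\tilde y-y^*\|^2\big)\le\|y^0-y^*\|^2.$$

Finally, $\gamma^s\ge1-s^{-1/3}$, and $y^*$ was arbitrary. ∎

**Proof of Theorem 4.1.** (a) We compare the iterates with the deterministic proximal point sequence

$$z^0=y^0,\qquad z^t=\arg\min_{z\in Y}\Big\{\psi(z)+\frac1{2h}\|z-z^{t-1}\|^2\Big\},\qquad h=\frac\omega a.$$

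Taylor, Hendrickx and Glineur [17] proved that $n$ proximal steps of size $h$ on a closed proper convex function, begun at distance $R$ from a minimizer in a Euclidean space, leave an error of at most $R^2/(4nh)$. Applied with the inner product $\langle\cdot,\cdot\rangle$, this gives

$$G(z^n)\le\frac{aR^2}{4\omega n}. \tag{13}$$

The function minimized by $z^t$ is strongly convex with modulus $1/h$. Comparing its values at $z^t$ and $y^t$, we get

$$\|y^t-z^t\|^2-\|y^t-z^{t-1}\|^2\le2h\big(\psi(y^t)-\psi(z^t)\big)-\|z^t-z^{t-1}\|^2.$$

Hence

$$\begin{aligned}V_t(z^t)-V_t(z^{t-1})&\le2\omega\big(\psi(y^t)-\psi(z^t)\big)-a\|z^t-z^{t-1}\|^2-2b\langle d^t,z^t-z^{t-1}\rangle\\&\le2\omega\,g(y^t)'(y^t-z^t)+\frac{b^2}a\|d^t\|^2.\end{aligned}$$

Together with (11) for $z=z^t$, this gives $E_tV_{t+1}(z^t)\le V_t(z^{t-1})$. Thus $EV_{n+1}(z^n)\le V_1(y^0)\le KG_0$.

Now keep $z=z^n$ fixed and sum (11) over $t=n+1,\dots,n+k$. By convexity and (10),

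$$2\omega\sum_{t=n+1}^{n+k}\big(EG_t-G(z^n)\big)\le KG_0.$$

Since $G_t$ is nonincreasing, $EG_{n+k}\le G(z^n)+KG_0/(2\omega k)$. With (13), this proves (a).

(b) Put $\varepsilon=2-\omega$ and $V_t=\inf_{z\in Y^*}V_t(z)$. Since $\Gamma$ does not depend on the choice of solution, (11) gives

$$E_tV_{t+1}\le V_t-2\omega\Gamma(y^t)-2\|d^t\|^2.$$

We have $2b\langle d^t,y^t-z\rangle\le\varepsilon\|y^t-z\|^2+\varepsilon^{-1}\|d^t\|^2$. Using (2) and $G\le\Gamma$, we find

$$V_t\le\Big(\frac{a+\varepsilon}\lambda+K\Big)\Gamma(y^t)+\Big(2+\frac1\varepsilon\Big)\|d^t\|^2.$$

The first coefficient equals $2\omega\tau$. The second is at most $2\tau$, since $\tau\ge4/\varepsilon$. Therefore $E_tV_{t+1}\le(1-1/\tau)V_t$.

By (10), $V_1(z)\le2V_1(y^0)+2a\|y^0-z\|^2$. Also $R^2\le2G_0/\lambda$ and $K\ge2a/\varepsilon$. Thus

$$V_1\le\Big(2K+\frac{4a}\lambda\Big)G_0\le2K\Big(1+\frac\varepsilon\lambda\Big)G_0.$$

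Since $KG_t\le V_t$, part (b) follows. ∎

**Proof of Theorem 4.2.** The lower bounds are Theorems 3.1 and 3.2. For the upper bounds, note that the infimum over BSOR sequences is at most the expectation under any random schedule.

(a) For large $t$, put $s=\lceil t^{9/10}\rceil$ and make the $ms$ steps of Lemma 4.2. Then

$$\operatorname{dist}(\tilde y)^2\le\big(1+O(t^{-3/10})\big)R^2,\qquad G(\tilde y)=O(t^{-3/10})R^2.$$

Continue from $\tilde y$ with the Non-backtracking BSOR Algorithm and $\omega=2-t^{-1/10}$. Apply Theorem 4.1(a) with $k=s$ and $n=t-(m+1)s$. Its first term is at most $(1+O(t^{-1/10}))(m-2)R^2/(8t)$, and its second is $O(t^{-11/10})R^2$.

(b) Put $\varepsilon=\sqrt\lambda$ and $\omega=2-\varepsilon$. The prefactor in Theorem 4.1(b) is at most $4/\sqrt\lambda$, and

$$\frac{4\lambda\tau}{m-2}\le\frac{1+2\varepsilon}{1-\varepsilon/2}+\frac{4(m+2)}{m-2}\,\varepsilon\le(1+5\varepsilon)+20\varepsilon.\qquad∎$$

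**Remark.** Excluding the last block matters. Suppose blocks are drawn independently and uniformly, with a fixed $\omega\le2$, on an unconstrained positive definite problem. Each step multiplies the mean error by $I-(\omega/m)D^{-1}M$. Start on an eigenvector for the least eigenvalue $\lambda$ of $D^{-1}M$. Jensen's inequality gives $EG_t\ge(1-2\lambda/m)^{2t}G_0$. For $m=3$ and small $\lambda$, this is about one third of the optimal exponent.

## 5. An application

The loss caused by additional blocks occurs in the application that motivated [4]. A capacitated quadratic transportation problem minimizes $c'x+\frac12x'A^{-1}x$, with $A$ diagonal and positive definite, subject to constraints $Fx\le f$ of four kinds: supplies, demands, capacities and nonnegativity. Its dual is the LCP $(f+FAc,FAF')$.

In the *four-block partition*, each kind of constraint forms a block. In the *two-block partition*, the demands form one block and all other constraints form the second. The subproblem for the second block separates by source.

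**Theorem 5.1.** *For every $n\ge2$ there are a capacitated quadratic transportation problem with $p=5\cdot2^n-6$ arcs, satisfying (A1)–(A3) of [4], and a nonoptimal dual starting point with the following properties.*

*(a) Every BSOR sequence for the four-block partition satisfies $G_t\ge(1-4t/p)^2G_0$ for $t\le p/4$.*

*(b) For the two-block partition, alternating projected steps with a suitable fixed factor give $G_{2k}\le(k+1)^2e^{-(k-1)/\sqrt p}G_0$ for all $k\ge1$.*

**Proof.** *The network.* For each binary word $w$ with $1\le\ell(w)\le n$, create a source $s_w$ and a sink $t_w$. Add one further sink, the *hub*. The arcs and their *weights*, which are the diagonal entries of $A$, are as follows.

| Type | Arc | Range | Weight |
|---|---|---|---|
| $U$ | $s_w\to t_w$ | $1\le\ell(w)\le n$ | $2^{-\ell(w)}$ |
| $L$ | $s_{w^-}\to t_w$ | $2\le\ell(w)\le n$ | $2^{-\ell(w)}$ |
| $B$ | $s_w\to$ hub | $\ell(w)=n$ | $2^{-n}$ |

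Here $w^-$ is $w$ without its last digit. Call an arc *saturated* if it has type $L$ and $w$ ends in 1. Call every other arc *free*. The free arcs form the paths

$$t_w,\ s_w,\ t_{w0},\ s_{w0},\ \dots,\ \text{hub},$$

where $\ell(w)=1$ or $w$ ends in 1. These paths meet only at the hub and form a spanning tree.

Let the supply or demand of each node be its degree. Give capacity 1 to saturated arcs and capacity 2 to free arcs. Let $x^*$ equal 1 on every arc. The *tight* rows at $x^*$ are the supplies, the demands and the saturated capacities. Every other row has slack 1.

Let $y^*$ be 1 on all tight rows except that of the hub, and 0 elsewhere. With $c=-A^{-1}x^*-F'y^*$, we have $g(y^*)=f-Fx^*$, so $y^*$ is optimal.

Because the free arcs form a spanning tree, the tight rows other than that of the hub are a basis of $\mathbb R^p$. The only dependence among the tight rows, up to scale, is $F'\mathbf 1_\alpha=0$, where $\mathbf 1_\alpha$ is the indicator of the supply and demand rows.

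Suppose that $Mz=0$, $q'z=0$ and $z\ge0$ on the slack rows. Then $g(y^*)'z=0$, so $z$ vanishes on those rows and is a multiple of $\mathbf 1_\alpha$. This verifies (A3) of [4]. Assumptions (A1) and (A2) hold because $A$ is positive definite and $x^*$ is feasible.

*Linearity of the iteration.* Changing the first digit of every word is a symmetry of the network. Call a vector *odd* if this symmetry changes its sign. Consider points

$$y=y^*+\theta\mathbf 1_\alpha+u,\qquad\theta\ge0, \tag{14}$$

where $u$ is odd and supported on the tight rows. In particular, $u$ vanishes at the hub. Put $v=F'u$, and give $\mathbb R^p$ the inner product with norm $|v|_A^2=v'Av$. Then $v$ determines $u$, and $G(y)=\frac12|v|_A^2$.

For either partition, relax the tight multipliers of a block with factor $\omega\in[0,2]$, ignoring their signs. This keeps $u$ odd and replaces $v$ by $(I-\omega P)v$, where $P$ is the orthogonal projection onto the span of the tight rows of the block. Thus $|v|_A$ does not increase.

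If $|v|_A$ is small enough, the multipliers that equal 1 in $y^*$ stay positive, and so do the subproblem gradients on the slack rows. The hub multiplier does not move. The linear update therefore coincides with steps (P) and (E). It is the only solution, since all solutions of a subproblem have the same gradient and the tight rows of a block are independent. A reduction changes only $\theta$. Hence every BSOR sequence started at a point (14) with small $v$ follows these linear updates.

*Part (a).* For $J\subseteq\{1,\dots,k\}$ with $1\in J$, put $\chi_J(w)=(-1)^{\sum_{j\in J}w_j}$. Define three families of vectors, each zero off the arcs indicated:

- $U_k^J$ equals $-\chi_J$ on the arcs of type $U$ with $\ell(w)=k$;
- $L_k^J$ equals $\chi_J$ on the arcs of type $L$ with $\ell(w)=k\ge2$;
- $B^J$ equals $\chi_J$ on the arcs of type $B$, where $k=n$.

These $p/2$ vectors are an orthonormal basis of the odd subspace.

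For the supply or demand block, $I-2P$ subtracts twice the weighted mean at each source or sink. For the capacity block, it changes signs on the saturated arcs. The effect on the basis is as follows, and all vectors not listed are fixed.

- Supplies: $U_k^J\leftrightarrow L_{k+1}^J$ for $k<n$, and $U_n^J\leftrightarrow B^J$.
- Demands: $U_k^J\leftrightarrow L_k^J$ for $k\ge2$, and $U_1^{\{1\}}\mapsto-U_1^{\{1\}}$.
- Capacities: $L_k^J\leftrightarrow L_k^{J\cup\{k\}}$ for $k\notin J$.
- Nonnegativity: no change.

Start with all $p/2$ coordinates of $v$ equal to a small $\eta>0$. Each step is a convex combination of the identity and one of these maps. It keeps all coordinates in $[-\eta,\eta]$ and lowers their sum by at most $2\eta$. After $t$ steps the sum is at least $\eta(p/2-2t)$. The Cauchy–Schwarz inequality gives (a).

*Part (b).* Let $P$ and $Q$ be the projections for the demand block and the merged block. Given any $v\in\mathbb R^p$, choose numbers $\phi$ at the nodes, zero at the hub, such that the value of $v$ on each free arc is the sum of $\phi$ at its ends. Let $v_1$ equal, on every arc, the value of $\phi$ at its sink. Then $v_1$ lies in the range of $P$, and $v_2=v-v_1$ lies in the range of $Q$.

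On each free path, the reciprocal weights sum to at most $5\cdot2^n$. So $\phi^2$ at any of its nodes is at most $5\cdot2^n$ times the contribution of that path to $|v|_A^2$. The arcs entering its sinks, the hub excepted, have total weight at most 2. Therefore

$$|v_1|_A^2\le10\cdot2^n|v|_A^2\le5p|v|_A^2,\qquad|v_1|_A^2+|v_2|_A^2\le16p|v|_A^2.$$

Applying Cauchy–Schwarz to $|v|_A^2=(Pv)'Av_1+(Qv)'Av_2$ shows that every eigenvalue of $P+Q$ is at least $\sigma^2$, where $\sigma=1/(4\sqrt p)$.

The rest is Young's calculation [18], in the form used in [7]. Take $\omega=2/(1+\sigma)$ and $X=(I-\omega P)(I-\omega Q)$. The space is an orthogonal sum of lines and planes invariant under $P$ and $Q$. On each line, $X$ has modulus at most $\omega-1$.

On each plane, $P$ and $Q$ project onto lines at an angle $\varphi\le\pi/2$ with $1-\cos\varphi\ge\sigma^2$. There $X$ has determinant $(\omega-1)^2$ and trace $\omega^2\cos^2\varphi-2(\omega-1)$. Since

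$$\omega^2\cos^2\varphi\le\omega^2(1-\sigma^2)=4(\omega-1),$$

both eigenvalues have modulus $\omega-1$. As $X$ is nonexpansive, its Schur form on each plane shows that $X^k$ has norm at most $(k+1)(\omega-1)^{k-1}$. Finally, $\omega-1\le e^{-2\sigma}$, which gives (b). ∎

## 6. Concluding remarks

The lower bounds are worst-case statements in which the blocks grow while their number stays fixed. They do not apply to point SOR with $m$ variables. They also do not cover factors above 2, or methods that carry additional vectors, such as the accelerated method of [12].

The examples in Theorem 3.1 have polynomial size. Those in Theorem 3.2 have singular matrices and size exponential in $T$. We do not know whether $4\lambda/(m-2)$ remains the best exponent on the smaller class of positive definite problems with $M\succeq\lambda D$. Nor do we know whether a deterministic order fixed in advance can attain either constant in (3).
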